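# Crowd-sourcing without a Correct Majority: A Fibonacci Law for Monotone Graphons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee and Shah infer the answers to crowd-sourced tasks under a nonparametric model, assuming that the population majority is correct on every task. They suggest that regularity of the model might allow this assumption to be relaxed. We determine the price of removing it under monotonicity. Suppose that workers have independent latent abilities, and that on each of $T$ binary tasks the signed accuracy is a nondecreasing function of ability with variance at least $\tau$. For small $\tau$, $T\ge\tau^{-3}$ and $k\le T/10$, we find the minimax number of non-adaptively assigned responses per task needed to recover all but $k$ answers, up to one global sign. Up to logarithmic factors it is
$$\frac{\tau^{-2-\phi_s/(2\phi_s-1)}}{s^2}+\frac{\tau^{-2}}{s}+\tau^{-1},\qquad s=2k+1,$$
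where $\phi_s$ is the $s$-th Fibonacci number. Thus the exponent of $1/\tau$ is $3,\ 8/3,\ 23/9,\ 63/25,\dots$ when $0,1,2,3,\dots$ mistakes are allowed. The lower bound loses only an absolute constant, and the upper bound is attained in polynomial time.

**KEYWORDS:** Crowd-sourcing, Monotone graphon, Minimax lower bound, Item response theory

## 1 INTRODUCTION

### 1.1 Background

A requester who buys several noisy responses to each task must decide which answer to believe. Lee and Shah [9] model this problem by a matrix $F$, where $F_{ij}$ is the probability that worker $j$ answers task $i$ correctly. The matrix may be low rank, Lipschitz, piecewise constant or monotone. They also make what they call an essential assumption: every row of $F$ has average above $1/2$. In the Lipschitz case, if the rows of $2F-1$ have averages at least $\delta$, they recover all answers from roughly $\delta^{-6}\ln^{3/2}T$ responses per task.

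Under that assumption, Hoeffding's inequality shows that majority voting already succeeds with $O(\delta^{-2}\ln T)$ responses and no regularity. A harder question is raised in the last section of [9]. Can the assumption be relaxed, for instance by selecting the answers that make $F$ most regular?

Monotonicity is a natural setting for this question. On a difficult or misleading task most people may be wrong, while abler people are still right more often. The true answer is then the one that gains support as ability increases. The requester, however, knows neither the answers nor the abilities.

### 1.2 Contributions

We replace the correct majority by a lower bound $\tau$ on the variance of signed accuracy across workers. For non-adaptive designs, small $\tau$ and $T\ge\tau^{-3}$, we determine the trade-off between cost and mistakes up to logarithmic factors. Mistakes are counted up to a global sign, which is not identifiable.

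A fixed fraction of mistakes costs about $\tau^{-1}$ responses per task. Recovering every answer, as in the headline guarantee of [9], costs about $\tau^{-3}$. This remains true when it is promised that every worker has accuracy at least $3/4$ on all tasks but one. Each additional mistake allowed lowers the exponent, which is
$$\frac52+\frac{1}{4\phi_{2k+1}-2}$$
for a fixed number $k$ of mistakes.

The mechanism is as follows. Suppose that most tasks separate only the very best workers from the rest, while a few separate only the very worst. The two kinds of task are almost uncorrelated, so covariances barely reveal their relative orientation. Third moments can reveal it, because the two kinds are skewed in opposite directions.

Three tasks that single out the worst $q_1\le q_2\le q_3$ fractions of the workers have a joint third moment of order $\tau^{3/2}\sqrt{q_1/(q_2q_3)}$. Keeping all these moments small is an extremal problem whose solution obeys the Fibonacci recursion on a logarithmic scale. Our algorithm shows that no monotone instance is essentially harder than this one.

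### 1.3 Organization

Section 2 gives the model and Section 3 reviews earlier work. The algorithm is in Section 4, the theorems are in Section 5, and their proofs are in Section 6. Section 7 discusses limitations.

### 1.4 Notation

Let $\phi_1=\phi_2=1$ and $\phi_{s+2}=\phi_{s+1}+\phi_s$. Put
$$\gamma_s=\tau^{\phi_s/(2\phi_s-1)}\in[\tau,\sqrt\tau],\qquad L=\lceil 2\log_2(1/\tau)\rceil,\qquad \ell=\ln T,\qquad \Gamma=L^{C_0}.$$
The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le L^Cy$. In the proofs these constants do not depend on $C_0$. We first choose the absolute constant $C_0$ large enough, and then the absolute constant $\tau_0$ below small enough. Moments of a function on $(0,1)$ refer to the uniform distribution. Sample sizes are rounded up.

## 2 SETUP

### 2.1 Model and Problem Statement

Task $i\in[T]$ has an unknown answer $a_i\in\{\pm1\}$ and an unknown *signed accuracy* $h_i:(0,1)\to[-1,1]$. Workers have unobserved abilities $w_j$, independent and uniform on $(0,1)$. If worker $j$ is assigned task $i$, the response equals $a_i$ with probability
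$$F_{ij}=\tfrac12\big(1+h_i(w_j)\big)$$
and equals $-a_i$ otherwise. Responses are independent given the abilities, and a worker answers each task at most once.

As in [9], we consider *static* schemes. The number of workers and the assignment may be random, but they are fixed before any response is seen. There is no cap on the number of tasks given to a worker.

### 2.2 Performance Metric

The *cost* of a scheme is its expected number of responses divided by $T$. The number of *mistakes* of an estimate $\hat a$ is
$$d(\hat a,a)=\min_{e\in\{\pm1\}}\#\{i:\hat a_i\ne ea_i\}.$$

### 2.3 Operating Assumptions

**Condition 2.1.** *Every $h_i$ is nondecreasing and satisfies $\operatorname{Var}h_i\ge\tau$.*

This orders the workers but not the tasks. In the terms of [9], $\operatorname{Var}h_i$ is the population value of $\sigma_i^2-\delta_i^2$, the collective intelligence minus the squared gap. Some variance is needed, because if $h_i$ is constant then $(a_i,h_i)$ cannot be distinguished from $(-a_i,-h_i)$.

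The *reflection* $(a_i,h_i(w))\mapsto(-a_i,-h_i(1-w))$, applied to all tasks at once, preserves Condition 2.1 and the law of the responses. This is why $d$ ignores a global sign. That sign is the one bit of side information mentioned in [9, Section 2.4].

Throughout, $\tau\le\tau_0$, $T\ge\tau^{-3}$, and $k$ is an integer with $0\le k\le T/10$. Schemes may depend on $T$, $k$ and $\tau$.

## 3 RELATED WORKS

In the Dawid–Skene model [2], accuracy does not depend on the task. Karger, Oh and Shah [6] show that an error fraction $\alpha$ then costs order $\sigma^{-2}\ln(1/\alpha)$ responses per task, so the tolerance enters only through a logarithm. The later version [15] of [9] and the work of Kim, Lee and Chung [7] improve on majority voting when workers specialize. In their specialization models no worker is worse than random.

The closest crowd-sourcing model is the permutation model of Shah, Balakrishnan and Wainwright [16]. It orders both workers and tasks and assumes $F_{ij}\ge1/2$, so the orientation problem studied here does not arise. Graf, Carpentier and Verzelen [3] allow doubly monotone matrices with entries in $[0,1]$, but they observe whether each response is correct. Prelec, Seung and McCoy [13] overturn wrong majorities by also asking respondents to predict the votes of others.

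The monotonicity in Condition 2.1 is Mokken's monotone homogeneity model [12]. It is classical that monotone functions of correctly keyed responses have nonnegative covariance in this model [14], and our covariance tests rest on that fact. Inference without an answer key goes back at least to Batchelder and Romney [1], in a parametric setting. Land and Bikel [8] find empirically that disagreement by high-ability language models exposes wrong benchmark keys.

Third moments have been used to estimate Dawid–Skene parameters [5, 18]. Our lower bound uses the standard two-point and Fano methods [17]. We are not aware of earlier minimax rates for recovering answers under Condition 2.1.

## 4 ALGORITHM

A *panel* is a fresh set of workers who all answer a specified set of tasks. Write $X_i$ for a worker's response to task $i$. A *block* is a set $S$ of tasks with signs $b_i$, and its score is $Y_S=\sum_{i\in S}b_iX_i$. The block is *pure* if $b_ia_i$ is constant on $S$. The algorithm builds pure blocks and then orients them relative to one anchor block.

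### 4.1 Subroutines

**TEST.** Split a panel of size $m$ into $\nu=\lfloor m/4\rfloor$ quadruples, with superscripts $0,1,2,3$ denoting the members of a quadruple. Evaluate a statistic $D$, with a known bound $|D|\le B$, on each quadruple. Let $\bar D$ and $\hat V$ be the sample mean and unbiased sample variance. Return $\operatorname{sign}\bar D$ if
$$|\bar D|>\sqrt{24\hat V\ell/\nu}+120B\ell/\nu,$$
and otherwise return $0$.

**LINK$(U,m)$.** A panel of size $m$ answers the tasks in $U$. For each pair $i\ne j$, apply TEST to $(X_i^0-X_i^1)(X_j^0-X_j^1)$ with $B=4$. Join $i$ and $j$ if the output is nonzero. Return the connected components as blocks, choosing signs so that $b_ib_j$ equals the output along a spanning tree.

### 4.2 Task Assignment and Inference

Call $k$ *small* if $k\le L^4$, and *large* otherwise. Set
$$r=\begin{cases}2k+1,&k\text{ small},\\ \lfloor\min\{k/(2L),\tau^{-1/2}\}\rfloor,&k\text{ large},\end{cases}\qquad \gamma=\gamma_r,\qquad m=\frac{\Gamma\ell}{r^2\tau^2\gamma}.$$

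**Stage 1: the anchor.** Let $A_0$ be the first $\lceil\tau^{-2}\rceil$ tasks. Let $A$ be the largest block of LINK$(A_0,\Gamma\ell\tau^{-2})$, and put $Z=Y_A/|A|$.

**Stage 2: the blocks.** For small $k$, use the blocks of LINK$([T],m)$. For large $k$, put $m'=\Gamma\ell^3(k^{-1}\tau^{-2}+\tau^{-1})$ and $U=[T]$, and repeat the following $\lceil2L\ell\rceil$ times.

1. Give every task in $[T]$ a fresh uniform mark in $(0,1)$. For each integer $0\le t\le\log_2T$, a panel of size $2^tm'$ answers the tasks with mark at most $2^{-t}$. Let $U_t$ be the set of those tasks that lie in $U$. If $|U|\le k$, skip steps 2 and 3.
2. Let $t^*$ be the largest $t\ge0$ with $2^{-t}|U|\ge100L\ell$, or $0$ if there is none. Starting from each singleton $S\subseteq U_{t^*}$, grow a block in steps $t=t^*,\dots,0$. At step $t$, use panel $t$ to TEST
$$(X_i^0-X_i^1)\big([Y_S^0]_{y_1}^{y_2}-[Y_S^1]_{y_1}^{y_2}\big),\qquad B=2(y_2-y_1),\tag{1}$$
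for all $i\in U_t\setminus S$ and all integers $-|S|\le y_1<y_2\le|S|$. Here $[\cdot]_{y_1}^{y_2}$ denotes clipping to $[y_1,y_2]$. Then add to $S$ every task that has a nonzero output, with that output as its sign.
3. Keep the largest resulting block and remove its tasks from $U$.

**Stage 3: orientation.** Select each task independently with probability $\pi$, where $\pi=1$ for small $k$ and $\pi=\min\{1,100L\ell r/k\}$ for large $k$. A panel of size $m$ answers $A_0$ and the selected tasks.

If a Stage 2 block $\mathcal B$ meets $A$, orient it to agree with $A$ on a common task. Otherwise let $S$ consist of $r$ selected tasks of $\mathcal B$, or all of them if there are fewer. Let $e_1,e_2,e_3$ be the outputs of TEST on
$$D_1=(Y_S^0-Y_S^1)(Z^0-Z^1),\qquad D_2=(Z^0-Z^1)\,|Z^0-Z^2|,$$
$$D_3=\prod_{j=1}^3\ \sum_{i\in S_j}b_i(X_i^0-X_i^j),$$
with bounds $4r$, $4$ and $8r^3$. For each quadruple, the partition $S_1,S_2,S_3$ is drawn afresh by placing the tasks of $S$ independently and uniformly. On $\mathcal B$, output

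- $e_1b$, if $e_1\ne0$;
- $-e_2e_3b$, if $e_1=0$ and $|S|=r$;
- $b$ with $\lfloor|\mathcal B|/2\rfloor$ signs reversed, if $e_1=0$ and $|S|<r$.

Any answer still undetermined is set arbitrarily. No assignment depends on a response, so the scheme is static.

## 5 MAIN RESULTS

With $s=2k+1$, define
$$R(k,\tau)=\frac1{s^2\tau^2\gamma_s}+\frac1{s\tau^2}+\frac1\tau .$$
Both theorems assume $\tau\le\tau_0$, $T\ge\tau^{-3}$ and $0\le k\le T/10$.

**Theorem 5.1.** *Suppose that a static scheme has $\mathbb P(d(\hat a,a)\le k)\ge3/4$ on every instance satisfying Condition 2.1. Then its cost is at least $cR(k,\tau)$.*

*This remains true if the functions $h_i$ are promised to be totally ordered pointwise. If $2k+1\le1/(128\tau)$, one may further promise that every worker has accuracy at least $3/4$ on all but $2k+1$ tasks.*

**Theorem 5.2.** *Under Condition 2.1, the scheme of Section 4 runs in time polynomial in $T$ and has $d(\hat a,a)\le k$ with probability at least $1-1/T$. Its cost is at most $L^CR(k,\tau)\ln^5T$. If $k\le L^4$, the cost is at most $L^CR(k,\tau)\ln T$, even when every worker is assigned every task.*

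Up to logarithmic factors, the minimax cost is therefore as follows.

| Mistakes allowed | Responses per task |
|---|---|
| $k=0$ | $\tau^{-3}$ |
| $k=1$ | $\tau^{-8/3}$ |
| $k=2$ | $\tau^{-23/9}$ |
| $k$ fixed | $\tau^{-5/2-1/(4\phi_{2k+1}-2)}$ |
| $L\le k\le\tau^{-1/2}$ | $\tau^{-5/2}/k^2$ |
| $\tau^{-1/2}\le k\le\tau^{-1}$ | $\tau^{-2}/k$ |
| $\tau^{-1}\le k\le T/10$ | $\tau^{-1}$ |

The lower bound also limits the size of the crowd, however the tasks are assigned.

**Corollary 5.3.** *Any scheme, even an adaptive one, that has the guarantee in Theorem 5.1 and consults at most $W$ distinct workers must have $W\ge cR(k,\tau)$.*

Indeed, such a scheme can be simulated by giving all tasks to $W$ workers, which is a static scheme of cost $W$.

## 6 PROOFS

### 6.1 Proof of Theorem 5.1

Let the scheme have cost $n$. In this subsection, $s=2k+1$ and $\gamma=\gamma_s$.

**Two instances.** Relabel the tasks so that tasks $1,\dots,s$ receive at most $sn$ responses in total, in expectation. Put $\rho=8\tau$, and call a worker an *expert* if $w>1-\rho$. For $i>s$, let
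$$a_i=1,\qquad h_i(w)=\tfrac12+\tfrac12\mathbb I(w>1-\rho).$$
This function has variance $\rho(1-\rho)/4\ge\tau$.

We will choose $x_1\ge\dots\ge x_s\ge8\tau$ with $\sum_i x_i\le1/16$. Given these numbers, put
$$q_i=4\tau/x_i\le\tfrac12,\qquad \psi_i(w)=\sqrt{x_i}\,\big(q_i-\mathbb I(w<(1-\rho)q_i)\big).$$
The function $\psi_i$ is nondecreasing, has variance at least $x_iq_i/4=\tau$, and has mean zero over the non-experts. Define offsets by $o_1=0$ and $o_{i+1}=o_i+\|\psi_{i+1}-\psi_i\|_\infty$. Our choices will give $o_s\le1/4$.

In instance $\pm$, let
$$a_i=\pm1,\qquad h_i=\pm o_i+\psi_i\qquad(i\le s).$$
These functions are totally ordered and bounded by $1/2$ in absolute value. Hence both instances satisfy Condition 2.1 and both promises. Their answer vectors are at distance $s>2k$, so the two laws of the data must have total variation distance at least $1/2$.

**The information from one worker.** Consider a worker who is assigned the subset $J$ of $[s]$, and reveal whether the worker is an expert. Given this status, the responses to tasks $i>s$ are independent of those in $J$ and have the same law in both instances. They may therefore be ignored.

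The response to $i\in J$ has conditional mean $o_i\pm\psi_i(w)$. Let $P_0$ be the law of independent signs with means $o_i$, and put $\chi_i=X_i/(1+o_iX_i)$. Under $P_0$ the $\chi_i$ are independent and centered, and $\chi_i^2\le2$. Let $\mathbb E'$ average over $w$ given the status. The two densities with respect to $P_0$ are
$$p_\pm=\mathbb E'\prod_{i\in J}(1\pm\psi_i\chi_i).$$
By the arithmetic-geometric mean inequality, $p_++p_-\ge2\prod_i\sqrt{1-2x_i}\ge1$. Expanding the products and using orthogonality gives
$$\int(\sqrt{p_+}-\sqrt{p_-})^2dP_0\le\int(p_+-p_-)^2dP_0\le4\sum_{\substack{Q\subseteq J\\|Q|\text{ odd}}}2^{|Q|}\Big(\mathbb E'\prod_{i\in Q}\psi_i\Big)^2 .$$

For an expert, $\psi_i^2=16\tau^2/x_i\le x_i$. The sum is then at most $\prod_{i\in J}(1+2\psi_i^2)-1\le C\tau^2\sum_{i\in J}1/x_i$.

For a non-expert, the terms with $|Q|=1$ vanish. For the other terms, with $i=\min Q$,
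$$\Big|\mathbb E'\prod_{j\in Q}\psi_j\Big|\le2q_i\prod_{j\in Q}\sqrt{x_j}.$$
Group the sets $Q$ by their three smallest elements, and use $\prod_j(1+2x_j)\le2$. After averaging over the status, the squared Hellinger distance for this worker satisfies
$$H_J^2\le C\tau^2\Big(\sum_{i\in J}\frac{\tau}{x_i}+\sum_{\substack{i<j<l\\ i,j,l\in J}}\frac{x_jx_l}{x_i}\Big).\tag{2}$$
If all $q_i=1/2$, every odd moment over the non-experts vanishes, and the second sum can be dropped.

Squared Hellinger distance is subadditive over independent workers and is at least the squared total variation distance. Condition on the design and then average over it. A bound $H_J^2\le\iota|J|$ for all $J$ then gives $\iota sn\ge1/4$.

**The second term of $R$.** If $s\le1/(128\tau)$, take all $x_i=8\tau$. Then $q_i=1/2$, $o_i=0$ and $H_J^2\le C\tau^2|J|$. Hence $n\ge c/(s\tau^2)$.

**The first term of $R$.** Let $c_1=10^{-3}$ and suppose that $s\gamma\le c_1/8$. Put $\theta=\tau/\gamma^2\ge1$. The definition of $\gamma$ gives $\gamma\theta^{\phi_s}=1$.

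If $\theta\ge4$, take
$$x_i=\frac{c_1\gamma}{s}\,\theta^{\phi_{s+1-i}}.$$
Then $x_1=c_1/s$, and $\sqrt{x_i}$ at least halves at every step except the last. Thus $o_s\le2\sum_i\sqrt{x_i}\le6\sqrt{c_1}<1/4$. For $i<j<l$, the Fibonacci recursion gives
$$\frac{x_jx_l}{x_i}\le\frac{x_{i+1}x_{i+2}}{x_i}=\frac{c_1\gamma}{s}.$$

If $\theta<4$, take all $x_i=c_1\gamma\theta/s$. Then $o_s=0$ and $x_jx_l/x_i\le4c_1\gamma/s$.

In both cases $\sum_i x_i\le c_1$ and $x_s=c_1\tau/(s\gamma)\ge8\tau$. By (2), $H_J^2\le C\tau^2s\gamma|J|$, and so $n\ge c/(s^2\tau^2\gamma)$.

If instead $s\gamma>c_1/8$, the first term of $R$ is at most a constant times the second. For $s\le1/(128\tau)$ the third term is also at most the second, so the theorem is proved in that range.

**The remaining range.** If $s>1/(128\tau)$, then $R\le C/\tau$. Take $h_i(w)=\sqrt\tau\operatorname{sign}(w-1/2)$ for all $i$, let $a$ be uniform, and reveal the abilities. Each response has Kullback–Leibler divergence at most $\tau$ from a fair sign. The mutual information between $a$ and the data is therefore at most $\tau nT$.

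By Hoeffding's inequality, a fixed estimate has at most $T/10$ mistakes with prior probability at most $2e^{-0.32T}$. Fano's inequality gives $\frac34(0.32T-\ln2)\le\tau nT+\ln2$. Hence $n\ge c/\tau$. ∎

### 6.2 Preliminaries for Theorem 5.2

**Lemma 6.1.** *Run TEST on a panel of size at least $\max\{8,\ell/\eta^2\}$. Except with probability $5T^{-12}$, a nonzero output equals $\operatorname{sign}\mathbb ED$, and a zero output implies*
$$|\mathbb ED|\le C\big(\eta\sqrt{\mathbb ED^2}+\eta^2B\big).$$

*Proof.* The empirical Bernstein inequality [11, Theorem 4], rescaled to $[-B,B]$ and applied to both tails, states that
$$|\bar D-\mathbb ED|\le\sqrt{2\hat Vx/\nu}+\frac{14Bx}{3(\nu-1)}$$
except with probability $4e^{-x}$. For $x=12\ell$, the right side is at most the threshold of TEST. This proves the first claim, and shows that a zero output bounds $|\mathbb ED|$ by twice the threshold. Bernstein's inequality for $D^2$ gives $\hat V\le C(\mathbb ED^2+B^2x/\nu)$ except with probability $e^{-x}$, which proves the second claim. ∎

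The algorithm runs at most $T^7$ tests, and each statistic is chosen before its panel is examined. We work on the event that Lemma 6.1 holds for all of them.

A bounded nondecreasing function $f$ is, almost everywhere and up to a constant, a mixture of steps $\mathbb I(w>t)$ against its Stieltjes measure $df$. Write $t_{(1)}\le t_{(2)}\le\cdots$ for the integration variables in increasing order. Computing for steps and integrating gives
$$\operatorname{Cov}(f_1,f_2)=\iint t_{(1)}(1-t_{(2)})\,df_1\,df_2\ \ge0,\tag{3}$$
$$\mathbb E\prod_{j=1}^3(f_j-\mathbb Ef_j)=\iiint t_{(1)}(2t_{(2)}-1)(1-t_{(3)})\,df_1\,df_2\,df_3.\tag{4}$$
Formula (3) is Hoeffding's covariance identity [4, 10].

For $q\in\{2^{-2},\dots,2^{-L-1}\}$, call $[q,2q]$ the *lower window* and $[1-2q,1-q]$ the *upper window* of scale $q$. These $2L$ windows cover $[\tau^2,1-\tau^2]$.

**Lemma 6.2.** *If $h$ is nondecreasing, $|h|\le1$ and $\operatorname{Var}h\ge v\ge16\tau^2$, then some window $I$ of scale $q$ has $q\,dh(I)^2\ge v/(32L^2)$.*

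*Proof.* By Minkowski's inequality,
$$\sqrt v\le\int\sqrt{t(1-t)}\,dh\le2\tau+\sum_I\sqrt{2q_I}\,dh(I).$$
Since $2\tau\le\sqrt v/2$, one summand is at least $\sqrt v/(4L)$. ∎

Put $\kappa=\tau/(32L^2)$. For each task fix a window $I_i$, of scale $q_i$, such that
$$dh_i(I_i)\ge\epsilon_i:=\sqrt{\kappa/q_i}.$$
Since $dh_i$ has mass at most $2$, we have $q_i\ge\kappa/4$. Tasks with the same window form a *class*, and there are at most $2L$ classes. If $I_i$ and $I_j$ are on the same side and $q_i\le q_j$, the kernel in (3) is at least $q_i/2$ on $I_i\times I_j$. Therefore
$$\operatorname{Cov}(h_i,h_j)\ge\tfrac\kappa2\sqrt{q_i/q_j}.\tag{5}$$

### 6.3 Building Pure Blocks

The statistic in LINK has mean $2a_ia_j\operatorname{Cov}(h_i,h_j)$, so LINK returns pure blocks. In Stage 1, a zero output implies a covariance of at most $C\tau/\sqrt\Gamma<\kappa/2$. By (5), the members of a class in $A_0$ lie in one block. Hence $|A|\ge\tau^{-2}/(2L)$.

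**Lemma 6.3.** *A growth step in Stage 2 preserves purity. Suppose that the pure block $S$ contains $p\ge1$ members of the class of a task $i\notin S$. If all tests (1) for $i$ return zero, then the panel size is*
$$\lesssim\ell^2\Big(\frac{|S|}{p^2\tau^2}+\frac1\tau\Big).$$

*Proof.* By reflection, assume that $I_i=[1-2q,1-q]$. The family of clippings is symmetric, so we may also assume that $b=a$ on $S$. Then $Y_S$ is stochastically increasing in $w$, and $\psi(w)=\mathbb E\big[[Y_S]_{y_1}^{y_2}\mid w\big]$ is nondecreasing. The statistic $D$ in (1) has mean $2a_i\operatorname{Cov}(h_i,\psi)$. A nonzero output therefore equals $a_i$, which proves purity.

Put
$$f=\sum_{j\in S}h_j,\qquad y=\sup_{w<1-2q}f(w),\qquad \alpha=p\epsilon_i,\qquad G=4\sqrt{|S|\ell}.$$
Then $f(w)\ge y+\alpha$ for $w>1-q$. Take $y_1=\lfloor y-G\rfloor$ and $y_2=\lceil y+\alpha+G\rceil$. Intersecting this interval with $[-|S|,|S|]$ does not change the statistic.

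Given $w$, the noise $\xi=Y_S-f(w)$ has variance at most $|S|$. Hoeffding's inequality also gives $\mathbb E[(|\xi|-G)_+\mid w]\le4T^{-7}\le\alpha/4$. Thus $\psi\le y+\alpha/4$ to the left of $I_i$, and $\psi\ge y+3\alpha/4$ to its right. By (3),
$$|\mathbb ED|\ge q\epsilon_i\alpha/2=p\kappa/2.$$

For $w<1-2q$, the clipped score is within $G+1+|\xi|$ of $y$. On the remaining set, of measure $2q$, it is within $\alpha+G+1$ of $y$. Hence $\mathbb ED^2\le C(G^2+p^2\kappa)$, and the bound used by TEST is $B\le C(G+p)$.

Let the panel size be $\ell/\eta^2$, where we may assume $\eta\le1$. By Lemma 6.1, a zero output implies
$$p\kappa\le C(\eta G+\eta p\sqrt\kappa+\eta^2p).$$
So $\eta^{-2}\le C\big(G^2/(p\kappa)^2+1/\kappa\big)$, as claimed. ∎

**Lemma 6.4.** *Let $k$ be large. Outside an event of probability at most $T^{-3}$, Stage 2 leaves at most $k$ tasks in $U$, and every block contains at least $r$ selected tasks.*

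*Proof.* Consider a round with $|U|>k$, and let $\mathcal C$ be the largest class within $U$. For each $t\le t^*$, Chernoff's bound gives
$$|U_t|\le2^{1-t}|U|,\qquad|U_t\cap\mathcal C|\ge2^{-t}|U|/(4L),$$
except with probability $2T^{-6}$. For $t=0$ these bounds hold surely.

Start from a singleton in $\mathcal C\cap U_{t^*}$. We claim that $\mathcal C\cap U_t\subseteq S\subseteq U_t$ after step $t$. Write $p=|S\cap\mathcal C|$. Before step $t^*$, we have $|S|/p^2=1\le200L\ell\,2^{t^*}/|U|$. Before a later step $t$, induction and the displayed bounds give $|S|/p^2\le64L^22^t/|U|$. In either case $|S|/p^2\lesssim\ell2^t/k$. The panel size $2^tm'$ therefore exceeds the bound in Lemma 6.3, which proves the claim.

The block kept in this round has at least $|U|/(2L)>k/(2L)\ge r$ tasks. Since $T(1-\frac1{2L})^{2L\ell}\le1$, at most $k$ tasks remain at the end. If $\pi<1$, a block has at least $50\ell r$ selected tasks in expectation, and fewer than $r$ with probability at most $T^{-6}$. A union bound completes the proof. ∎

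### 6.4 Orienting the Blocks

Condition on Stages 1 and 2 and on the selection. Put
$$g=\frac1{|A|}\sum_{i\in A}h_i,\qquad v=\operatorname{Var}g.$$
Applying (5) to the largest class within $A$, and (3) to all other pairs, gives $v\ge\kappa/(8L^2)\gtrsim\tau$. By Lemma 6.2, there is a window $I_0$ of scale $q_0$ with
$$dg(I_0)\gtrsim\sqrt{v/q_0},\qquad\text{and hence}\qquad q_0\gtrsim\tau.$$
By reflection, assume that $I_0$ is an upper window.

Reversing the signs on $\mathcal B$ negates $e_1$ and $e_3$. Reversing those on $A$ negates $e_1$ and $e_2$. We may therefore assume that $b=a$ on both sets.

Put $\eta=r\tau\sqrt{\gamma/\Gamma}$, so that $m\ge\ell/\eta^2$. Since $r\le\tau^{-1/2}$ and $\gamma\le\sqrt\tau$,
$$\eta^2\le r\tau^2/\Gamma\le\tau^{3/2},\qquad r\eta^2\le\tau/\Gamma,\qquad r^{3/2}\eta\le1.\tag{6}$$

Fix a set $S$ from Stage 3 and put $f=\sum_{i\in S}h_i$ and $\Lambda=\operatorname{Cov}(f,g)$. Since $\mathbb ED_1=2\Lambda\ge0$, a nonzero $e_1$ gives the correct orientation. The next lemma describes $S$ when $e_1=0$.

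**Lemma 6.5.** *If $e_1=0$, then $\Lambda\le C\eta\sqrt{rv}$ and*
$$\int t\min(1-t,q_0)\,df\lesssim\eta\sqrt{rq_0}.\tag{7}$$
*Moreover, a class with at least $r/L^5$ members in $S$ has a lower window, whose scale satisfies*
$$q\lesssim\frac{r\gamma\tau}{\Gamma q_0}\lesssim\frac1\Gamma.\tag{8}$$
*In particular $q\le1/8$.*

*Proof.* Given the abilities, the two factors of $D_1$ are independent. Their variances are at most $2r$ and $2/|A|$, and the product of their means lies in $[0,4r]$. Thus
$$\mathbb ED_1^2\le8r\Lambda+4rv+12r^2/|A|\le Cr(\Lambda+v),$$
because $r/|A|\le2L\tau^{3/2}\le v$. Lemma 6.1 gives $\Lambda\le C(\eta\sqrt{r(\Lambda+v)}+\eta^2r)$. Since $r\eta^2\le v$ by (6), this implies $\Lambda\le C\eta\sqrt{rv}$.

For $t'\in I_0$, the kernel of (3) at $(t,t')$ is at least $\frac12t\min(1-t,q_0)$. Dividing by $dg(I_0)$ proves (7).

The window $I$ of the given class has $df(I)\gtrsim r\sqrt{\tau/q}$. If $I$ were upper, the integrand in (7) would be at least $\frac12\min(q,q_0)\gtrsim\sqrt{\tau qq_0}$ on $I$. This would give $r\tau\lesssim\eta\sqrt r\le r\tau/\sqrt\Gamma$, which is false for large $C_0$.

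So $I$ is lower, and the integrand is at least $qq_0$ on it. Now (7) gives $q\lesssim\eta^2/(r\tau q_0)$, which is (8). ∎

For small $k$ we have $r\le L^5$, so (8) applies to every task in $S$. For large $k$ it applies to the largest class in $S$. The next inequality shows that the Fibonacci construction of Section 6.1 is extremal.

**Lemma 6.6.** *Let $r\ge3$ and $0<q_1\le\dots\le q_r$. Put $\Phi=\max_{i\le r-2}q_i/(q_{i+1}q_{i+2})$. Then $\Phi^{\phi_r-1}\ge q_1/q_r^{\phi_r}$.*

*Proof.* The numbers $y_i=\Phi q_i$ satisfy $y_i\le y_{i+1}y_{i+2}$ and $y_{r-1}\le y_r$. By induction on $j$, $y_{r+1-j}\le y_r^{\phi_j}$. Take $j=r$. ∎

**Lemma 6.7.** *If $e_1=0$ and $|S|=r$, then $e_2=1$.*

*Proof.* Lemma 6.5 supplies a lower window $I$, of scale $q\gtrsim\tau$, with $df(I)\gtrsim r\sqrt{\tau/q}$. For $t'\in I$, the kernel of (3) is at least $\frac12(1-t)\min(t,q)$. The bound on $\Lambda$ and (6) therefore give
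$$\int(1-t)\min(t,q)\,dg\lesssim\sqrt{v\tau q/\Gamma}.$$
Since $\tau\lesssim q\le1$ and $\tau\lesssim v$, it follows that
$$\int_{t\ge q}(1-t)\,dg\lesssim\sqrt{v/\Gamma},\qquad\int_{t<q}t\,dg\lesssim v/\sqrt\Gamma .$$

Let $z=g(1/2)$. Then $\mathbb E|g-z|\le2\int\min(t,1-t)\,dg\lesssim\sqrt{v/\Gamma}$. The negative part of $g-z$ satisfies
$$(g(w)-z)_-\le dg([q,1/2])+dg([w,q)).$$
The first term is $\lesssim\sqrt{v/\Gamma}$. The second is at most $2$ and has integral $\int_{t<q}t\,dg$. Hence $\mathbb E(g-z)_-^2\lesssim v/\sqrt\Gamma$.

Put $V=Z-z$. Since $\mathbb E(Z-g)^2\le1/|A|\le v/\Gamma$, we obtain
$$(\mathbb E|V|)^2+\mathbb EV_-^2\lesssim v/\sqrt\Gamma.$$
The statistic $D_2$ differs from $V^0|V^0|$ by at most $|V^0V^1|+|V^0V^2|+|V^1V^2|$. Therefore
$$\mathbb ED_2\ge\mathbb EV^2-2\,\mathbb EV_-^2-3(\mathbb E|V|)^2\ge v/2.$$
Also $\mathbb ED_2^2\le8\operatorname{Var}Z\le16v$. A zero output would imply $v\le C\eta^2\le C\tau/\Gamma$, which is false. ∎

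**Lemma 6.8.** *If $e_1=0$ and $|S|=r$, then $e_3=-1$.*

*Proof.* Let $\sum^*$ run over ordered triples of distinct tasks in $S$. Expanding $D_3$ gives
$$27\,\mathbb ED_3=\sum\nolimits^*\mathbb E\big[(h_i-\mathbb Eh_i)(h_j-\mathbb Eh_j)(h_l-\mathbb Eh_l)\big].$$
For $w\le1/4$ put $u_i(w)=dh_i([w,1/4])$, and define
$$N=\sum\nolimits^*\int_0^{1/4}u_iu_ju_l\,dw=\sum\nolimits^*\iiint_{(0,1/4]^3}t_{(1)}\,dh_i\,dh_j\,dh_l.$$
On $(0,1/4]^3$, the kernel of (4) is at most $-\frac38t_{(1)}$. Let $P$ be the integral of the positive part of that kernel against $df^{\otimes3}$. Then
$$27\,\mathbb ED_3\le-\tfrac38N+P.$$
We compare both terms with $\Psi=r^{5/2}\sqrt{\gamma\tau q_0}$. Put $\omega=r^{3/2}\eta$, so that $\omega\le1$ and $\omega\lesssim\Psi/\sqrt\Gamma$.

*The positive part.* By (7),
$$\lambda_1:=\int_{t\le1-q_0}t\,df\lesssim\eta\sqrt{r/q_0},\qquad\lambda_2:=\int_{t>1-q_0}(1-t)\,df\lesssim\eta\sqrt{rq_0}.$$
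The kernel is positive only if $t_{(2)}>1/2$. It is then at most $4t_1t_2t_3$, and also at most $1-t_{(3)}$. Use the first bound when $t_{(3)}\le1-q_0$ and the second otherwise. As $df$ has mass at most $2r$, this gives $P\le4\lambda_1^3+12r^2\lambda_2$. By (6),
$$\lambda_1\le1,\qquad\lambda_1^3\lesssim\omega\eta^2q_0^{-3/2}\lesssim\omega,\qquad r^2\lambda_2\lesssim r\sqrt\tau\,\Psi/\sqrt\Gamma\le\Psi/\sqrt\Gamma.$$
Thus $P\lesssim\Psi/\sqrt\Gamma$.

*The negative part.* We show that $N\gtrsim\sqrt\Gamma\,\Psi$. Three tasks with lower windows of scales $q_i\le q_j\le q_l\le1/8$ contribute to $N$ at least
$$\epsilon_i\epsilon_j\epsilon_lq_i=\kappa^{3/2}\sqrt{q_i/(q_jq_l)}.$$

For large $k$, the largest class in $S$ has at least $r/(2L)\ge6$ members, and so gives $\gtrsim r^3$ triples. By (8) and $\gamma^2\le\tau$,
$$N\gtrsim r^3\tau^{3/2}q^{-1/2}\gtrsim r^{5/2}\tau\sqrt{\Gamma q_0/\gamma}\ge\sqrt\Gamma\,\Psi.$$

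For small $k$, (8) places all scales in $S$ in $[\kappa/4,\gamma\zeta]$, where $\zeta=L^C\tau/(\Gamma q_0)\lesssim1/\Gamma$. This interval is empty if $r=1$, because $\gamma_1=\tau$. So $r\ge3$ and $\phi:=\phi_r\ge2$. The definition of $\gamma$ gives $\tau/\gamma^{\phi}=(\gamma/\tau)^{\phi-1}$. By Lemma 6.6,
$$\Phi\ge\Big(\frac{\kappa}{4\tau}\Big)^{1/(\phi-1)}\frac\gamma\tau\,\zeta^{-\phi/(\phi-1)}\gtrsim\frac{\gamma}{\tau\zeta}.$$
The triple attaining $\Phi$ gives $N\gtrsim\sqrt{\Gamma\gamma\tau q_0}\gtrsim\sqrt\Gamma\,\Psi$, since $r\lesssim1$.

For large $C_0$ we conclude that $\mathbb ED_3\le-cN$, that $r^2\lambda_2\le N$, and that $N\gtrsim\Gamma\omega$.

*The second moment.* By monotonicity,
$$u(w):=|f(w)-f(1/4)|=\sum_{i\in S}|h_i(w)-h_i(1/4)|.$$
Given the abilities and the partition, the three factors of $D_3$ are independent. The $j$-th has second moment at most $2r+(u(w^0)+u(w^j))^2$. Hence $\mathbb ED_3^2\le C(r^3+\mathbb Eu^6)$.

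For $w>1/4$, we have $u(w)\le4\lambda_1+df((1-q_0,w])$. The last term is at most $2r$ and has integral $\lambda_2$. This range contributes at most $C(1+r^5\lambda_2)$ to $\mathbb Eu^6$.

For $w\le1/4$, we have $u\le\bar u:=\sum_iu_i\le2r$. Each $u_i$ lies in $[0,2]$, so whenever $\bar u\ge12$,
$$\sum\nolimits^*u_iu_ju_l\ge\bar u(\bar u-2)(\bar u-4)\ge\bar u^3/2.$$
This range contributes at most $12^6+16r^3N$. Altogether, $\mathbb ED_3^2\le Cr^3(1+N)$.

By Lemma 6.1, a zero output would imply $N\le C(\omega\sqrt{1+N}+\omega^2)$. As $\omega\le1$, this gives $N\le C\omega$, contradicting $N\gtrsim\Gamma\omega$. Hence $e_3=-1$. ∎

### 6.5 Proof of Theorem 5.2

The exceptional events have total probability at most $5T^{-5}+T^{-3}\le1/T$. Outside them, all blocks are pure. A block is correctly oriented relative to $A$ if it meets $A$, if $e_1\ne0$, or, by Lemmas 6.7 and 6.8, if $|S|=r$.

For large $k$, Lemma 6.4 shows that this covers every block and that at most $k$ tasks lie outside the blocks.

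For small $k$, suppose that two different blocks have $e_1=0$. Choose a task from the set $S$ of each. By Lemma 6.5, both have lower windows, with scales $\tau\lesssim q_i\le q_j\lesssim\gamma/\Gamma$. By (5),
$$\operatorname{Cov}(h_i,h_j)\gtrsim\tau\sqrt{\Gamma\tau/\gamma}\ge\tau\sqrt{\Gamma\gamma}\gtrsim\Gamma\eta.$$
LINK would then have joined them, a contradiction. So at most one block falls under the last rule of Stage 3. That block is pure and has at most $r-1=2k$ tasks. After half of its signs are reversed, it contains at most $k$ mistakes under either orientation.

It remains to count responses. For small $k$, the total number of workers is $\Gamma\ell\tau^{-2}+2m\lesssim\Gamma\ell R$. This bounds the cost even if they all answer every task.

For large $k$, Stage 1 costs $\lesssim\Gamma\ell\tau^{-4}/T\le\Gamma\ell/\tau$, and Stage 2 costs $\lesssim\ell^2m'\lesssim\Gamma\ell^5R$. In this case $\phi_r\ge L$, so $\gamma\ge\sqrt\tau/2$. Also $1/r\lesssim1/k+\sqrt\tau$. Stage 3 therefore costs at most
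$$(\pi+2\tau)m\lesssim\Gamma\ell^2\tau^{-5/2}\Big(\frac1{rk}+\frac\tau{r^2}\Big)\lesssim\Gamma\ell^2R.$$
The number of tests and all panel sizes are polynomial in $T$. ∎

## 7 DISCUSSION

For monotone models, the correct majority assumed in [9] can be replaced by variation in worker accuracy and one bit of side information. Theorems 5.1 and 5.2 give the price of this exchange for static schemes. Most answers are cheap, at about $1/\tau$ responses per task, but the last few can be polynomially more expensive.

Our bounds differ by logarithmic factors, which we have not optimized. We assume $T\ge\tau^{-3}$ and allow workers to answer many tasks. With few tasks or a small workload cap, the anchor itself becomes noisy, and the optimal rate may change. Adaptive schemes cannot use a smaller crowd than Corollary 5.3 allows, but they may save responses by concentrating on the tasks whose orientation is in doubt.
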